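# The Cost of Selecting Both Controls and Instruments in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether selecting controls and instruments together is harder than selecting each alone. We study the IV model of Chernozhukov, Hansen and Spindler (2015a) under exact sparsity, linear conditional means and a well-conditioned sub-Gaussian design. The number of candidate variables is at least the sample size and polynomially larger than the squared sparsity. For instruments a constant factor or more above the detection threshold, we find the minimax rate for the structural coefficient in terms of outcome sparsity, first-stage sparsity and instrument strength. The rate contains an interaction cost, which persists in a submodel where solving either selection problem makes the other free. If enough controls affect the outcome, no estimator escapes an error as large as the classical many-instrument bias. When the cost vanishes and the instruments are well above the threshold, we obtain heteroscedasticity-robust oracle inference. In one regime our estimator uses exhaustive search, and we show that low-degree polynomial tests cannot match it.

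## 1. Model and Estimation Approach

We observe $n$ independent copies of $\xi=(y,d,x',z')'$, where
$$
y=\alpha_0d+x'\beta_0+\varepsilon,\qquad d=x'\gamma_0+z'\delta_0+u,\qquad z=\Pi x+\zeta. \tag{1}
$$
The controls $x$ and the instruments $z$ each have dimension $p$. With $w=(x',z')'$, the errors obey $\mathrm E[w\varepsilon]=\mathrm E[wu]=0$ and $\mathrm E[x\zeta']=0$. The projections of $d$ and $y$ on $x$ have coefficients $\vartheta_0=\gamma_0+\Pi'\delta_0$ and $\theta_0=\beta_0+\alpha_0\vartheta_0$. Put
$$
\rho^y=y-x'\theta_0,\qquad \rho^d=d-x'\vartheta_0,\qquad v=\zeta'\delta_0=x'(\gamma_0-\vartheta_0)+z'\delta_0 .
$$
Then $\rho^d=v+u$ and $\rho^y=\alpha_0\rho^d+\varepsilon$.

Chernozhukov, Hansen and Spindler (2015a,b), henceforth CHS, estimate $\alpha_0$ from the orthogonal moment $\mathrm E[(\rho^y-\alpha_0\rho^d)v]=0$. They assume that $\theta_0,\vartheta_0,\gamma_0,\delta_0$ are sparse, but not that $\Pi$ is. We do the same, and give each factor of the moment its own index:
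$$
\|\theta_0\|_0,\ \|\vartheta_0\|_0\le s,\qquad\qquad \|\gamma_0\|_0,\ \|\delta_0\|_0,\ \|\vartheta_0\|_0\le k. \tag{2}
$$

With strong instruments and $(s+k)^2\log^3p=o(n)$, CHS match the oracle that knows the nuisance parameters. The product-rate condition for cross-fitting (Chernozhukov et al., 2018) reads $sk\log^2p=o(n)$ here. More is known about each selection problem alone. With few controls, sample splitting allows $k\log p=o(n)$ (Belloni et al., 2012). In the exogenous model of Belloni, Chernozhukov and Hansen (2014) with a Gaussian design, only the sparser of the two equations needs a square-root condition (Javanmard and Montanari, 2018; Bellec and Zhang, 2022).

Do these allowances survive when both kinds of variable are selected? One might expect so, since a missed control is usually associated with bias and a missed instrument only with lost precision. We show that the two mistakes interact through $\Pi$, and we determine the order of the resulting cost.

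Fix $\kappa\ge2$. A *form* is a linear combination of the entries of $\xi$, and $P_x,P_w$ denote population projections on $x$ and $w$. Let $\mathcal P$ be the class of laws satisfying (1), (2) and the following conditions.

- **(i)** $|\alpha_0|\le\kappa$, the eigenvalues of $\mathrm E[\xi\xi']$ lie in $[1/\kappa,\kappa]$, and $\mathrm E[\varepsilon^2\mid w]\ge1/\kappa$.
- **(ii)** For every form $f$, each of $\mathrm E[e^f]$, $\mathrm E[e^{f-P_xf}\mid x]$ and $\mathrm E[e^{f-P_wf}\mid w]$ is at most $\exp(\kappa\mathrm E[f^2])$.
- **(iii)** The concentration parameter $n\mathrm E[v^2]$ is at least $\mu^2>0$.

Condition (ii) strengthens the orthogonality restrictions of CHS to conditional mean restrictions with sub-Gaussian tails. It allows heteroscedasticity. Throughout, $n\to\infty$, $p\ge n$, $s,k\ge2$ and $(s\vee k)\log p=o(n)$.

Our lower bounds use only the subclass $\mathcal P_0$ of Gaussian laws with $\gamma_0=\vartheta_0=0$, in which the controls do not predict $d$. In $\mathcal P_0$ either selection problem alone is free. If $\delta_0$ is known, $z'\delta_0$ is a valid instrument without any controls. If $\beta_0$ is known, split-sample IV applies to $y-x'\beta_0$. Both estimators attain the oracle rate $1/\mu$ once $\mu^2$ is a large multiple of $k\log p$.

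When neither is known, the cost in units of $1/\mu$ turns out to be
$$
B=\frac{(s\wedge k)\log p}{\sqrt n}+\frac{\Delta+\min(\Delta\sqrt K,\ K)}{\mu},
\qquad\text{where }\ \Delta=\frac{s\log p}{\sqrt n},\quad K=k\log p. \tag{3}
$$
Here $\Delta$ is the usual bound, in standard errors, on the bias from selecting controls, and $K$ is the effective number of instruments.

Three algorithms together attain (3). Write
$$
\lambda=\sqrt{(\log p)/n},\qquad a=s\lambda^2,\qquad b=k\lambda^2.
$$
Identify a form with its coefficient vector, with Euclidean norm $\|f\|$. Let $|f|_m=\max(\|f\|,\|f\|_1/\sqrt m)$, and let $\|\cdot\|_{(m)}$ be the dual norm. Split the sample into three equal folds, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. A *weight vector* $\omega$ assigns a number to each observation in a fold, and $\|\omega\|_n$ is its root mean square. Each $C$ below is a sufficiently large constant depending only on $\kappa$, chosen in order of appearance.

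All three algorithms start on fold 1 with Lasso regressions, at penalty $C\lambda$, of $d$ on $w$, of $y$ on $x$, and of $d$ on $x$. Call the fitted forms $\hat d$, $x'\hat\theta$ and $x'\hat\vartheta$, and set
$$
\hat\rho^y=y-x'\hat\theta,\qquad \hat\rho^d=d-x'\hat\vartheta,\qquad \hat v=\hat d-x'\hat\vartheta,\qquad \hat r=\|\hat v\|.
$$

The first algorithm makes the instrument nearly orthogonal to every control. It amounts to the CHS regression of fitted values on controls, run on fresh data with a penalty scaled to the instrument. Balancing of this kind goes back to Zhang and Zhang (2014) and Javanmard and Montanari (2014).

**Algorithm 1.** *On fold 3, let $\omega$ be the weight vector closest to $\hat v$ subject to $\|\mathbb E_3[x\omega]\|_\infty\le C\lambda\hat r$. Report $\mathbb E_3[\omega\hat\rho^y]/\mathbb E_3[\omega\hat\rho^d]$.*

The second corrects for the error in the instrument. Its pilot fit uses sup-norm moment constraints, as in Gautier and Tsybakov (2011), and this keeps the variance of the correction small.

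**Algorithm 2.** *(1) Find $|\bar\alpha|\le\kappa$ and $|\phi|_s\le C\sqrt a$ such that $\bar\varepsilon=\hat\rho^y-\bar\alpha\hat\rho^d-x'\phi$ satisfies $\|\mathbb E_1[w\bar\varepsilon]\|_\infty\le C\lambda$. (2) On fold 3, let $\omega^w$ be the weight vector of least norm with $\|\mathbb E_3[w\omega^w]-\mathbb E_2[w\bar\varepsilon]\|_\infty\le C\lambda$. Define $\omega^x$ in the same way with $x$ in place of $w$. (3) Report*
$$
\bar\alpha+\frac{\mathbb E_3[\hat v\bar\varepsilon+\omega^w(d-\hat d)-\omega^x\hat\rho^d]}{\mathbb E_3[2\hat v\hat\rho^d-\hat v^2]}.
$$

The third, for $k\le s$, lists every error that could have been made in the instrument. For each, it finds the combination of controls through which that error would cause bias. It then makes both factors of the moment nearly orthogonal to all these combinations.

**Algorithm 3.** *(1) Let $\mathcal V$ be the set of $3k$-sparse forms in $w$ within $C_1\sqrt b$ of $\hat v$. Let $\mathcal G$ be a fixed minimal $n^{-1}$-net of the $6k$-sparse forms in $w$ with norm at most $2C_1\sqrt b$. (2) For $g\in\mathcal G$, let $\omega_g$ be the weight vector of least norm on fold 2 with*
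$$
\|\mathbb E_2[x\omega_g]-\mathbb E_1[xg]\|_{(s)}\le C\sqrt{ab}. \tag{4}
$$
*(3) Find $\tilde v\in\mathcal V$, $\tilde\rho^y=y-x'\tilde\theta$ and $\tilde\rho^d=d-x'\tilde\vartheta$, with $|\tilde\theta-\hat\theta|_s\le C\sqrt a$ and $|\tilde\vartheta-\hat\vartheta|_s\le C\sqrt b$, such that*
$$
|\mathbb E_2[\omega_gf]|\le C\sqrt b\,\|\omega_g\|_n\quad\text{for all }g\in\mathcal G\text{ and }f\in\{\tilde v/\hat r,\ \tilde\rho^y,\ \tilde\rho^d\}. \tag{5}
$$
*(4) Report $\mathbb E_3[\tilde v\tilde\rho^y]/\mathbb E_3[\tilde v\tilde\rho^d]$.*

Ties are broken by any measurable rule, and an infeasible program returns zero. We choose among the algorithms as follows.

| Algorithm | Used when | Order of the bias, in units of $1/\mu$ | Computation |
|---|---|---|---|
| 1 | $s\le k$ | $\Delta$ | convex |
| 2 | $s>k$, $\Delta^2\ge K$ | $(\Delta+K)/\mu$ | convex |
| 3 | $s>k$, $\Delta^2<K$ | $K/\sqrt n+\Delta\sqrt K/\mu$ | exhaustive search |

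Let $\hat\alpha$ be the average of the chosen algorithm over the three cyclic rotations of the folds, truncated to $[-2\kappa,2\kappa]$. It uses $s$, $k$ and $\kappa$, but not $\mu$. Our main result says that its rate cannot be improved.

**Proposition 1.** *Fix $\nu>0$. There are constants $C_0\ge1$ and $c>0$, depending only on $\kappa$ and $\nu$, with the following properties.*

*(a) If $\mu^2\ge C_0K$, then uniformly over $\mathcal P$,*
$$
\hat\alpha-\alpha_0=O_P\Big(1\wedge\frac{1+B}{\mu}\Big).
$$

*(b) If $p\ge(s\vee k)^{2+\nu}$ and $K\le\mu^2\le n/100$, then for all large $n$ every estimator $\check\alpha$ satisfies*
$$
\sup_{P\in\mathcal P_0}P\Big(|\check\alpha-\alpha_0|\ge c\Big(1\wedge\frac{1+B}{\mu}\Big)\Big)\ge\frac13 .
$$

*(c) If $p\ge(s\vee k)^{2+\nu}$ and $\mu^2\le cK$, no estimator is uniformly consistent over $\mathcal P_0$.*

Under the conditions of (a) and (b), the oracle rate is therefore attainable if and only if
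$$
(s\wedge k)\log p\lesssim\sqrt n\qquad\text{and}\qquad \mu^2\gtrsim\Delta^2+K\min(\Delta^2,K). \tag{6}
$$
When $\Delta^2\ge K$, the unavoidable error includes $K/\mu^2$. This is the order of the bias of 2SLS with $K$ instruments (see Bekker, 1994). With few controls, sample splitting removes that bias. Here no estimator does.

For inference, let $V=\mathrm E[v^2\varepsilon^2]/\mathrm E[v^2]^2$ be the oracle variance of CHS, and set
$$
\hat V=\mathbb E_3[\hat v^2(\hat\rho^y-\hat\alpha\hat\rho^d)^2]\big/\mathbb E_3[\hat v^2]^2 .
$$

**Proposition 2.** *If $\mu^2/K\to\infty$ and $B\to0$, then uniformly over $\mathcal P$,*
$$
\sqrt{n/V}\,(\hat\alpha-\alpha_0)\rightsquigarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat V/V\to_P1 .
$$

In (2), the index $k$ also counts first-stage controls. If the controls are as sparse as CHS assume, only the instruments need be counted.

**Proposition 3.** *Replace (2) by $\|\theta_0\|_0,\|\vartheta_0\|_0,\|\gamma_0\|_0\le s$ and $\|\delta_0\|_0\le k$. If $\Delta\to0$ and $\mu^2/K\to\infty$, the conclusions of Proposition 2 hold for the rotated average of Algorithm 1, with $\hat v$ computed by the convex programs in Appendix A.4.*

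Finally, we give evidence that the search in Algorithm 3 is needed.

**Proposition 4.** *Let $k\le s$, $p\ge s^{2+\nu}$ and $C_0K\le\mu^2\le n/100$. Put $B_1=\min(\Delta,K/\mu)$.*

*(a) The better of Algorithms 1 and 2 has error $O_P((1+\Delta/\mu+B_1)/\mu)$, uniformly over $\mathcal P$.*

*(b) For some constant $c>0$ there are a law $P_*\in\mathcal P_0$ with $\alpha_0=0$ and a mixture $\bar P$ of sampling laws from $\mathcal P_0$ with $\alpha_0=cB_1/\mu$ such that, uniformly over polynomials $\varphi$ of the data with degree at most $\Delta^2$,*
$$
|\mathrm E_{\bar P}\varphi-\mathrm E_{P_*}\varphi|\le o(1)\,\mathrm{sd}_{P_*}(\varphi).
$$

The terms $1+\Delta/\mu$ in (a) already appear in the minimax rate, and (b) matches the remaining term. Part (b) uses the low-degree criterion surveyed by Kunisky, Wein and Bandeira (2019). It is not a lower bound for all polynomial-time algorithms. The Appendix proves all four propositions.

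## 2. Gaussian Example

The following laws show how a missed instrument causes bias. Let $\xi$ be centered Gaussian with
$$
\mathrm E[y^2]=\mathrm E[d^2]=1,\quad \mathrm E[yd]=0,\quad \mathrm E[xx']=\mathrm E[zz']=I,\quad \mathrm E[xd]=0,
$$
$$
\mathrm E[zd]=\delta,\qquad \mathrm E[xy]=\beta,\qquad \mathrm E[zx']=\Pi,\qquad \mathrm E[zy]=\alpha\delta+\Pi\beta. \tag{7}
$$
If $\Pi'\delta=0$, then $d-z'\delta$ and $y-\alpha d-x'\beta$ are orthogonal to $w$. Hence (1) holds with $\alpha_0=\alpha$, $\gamma_0=\vartheta_0=0$, $\theta_0=\beta$ and $\mathrm E[v^2]=\|\delta\|^2$.

Let $r=\mu/\sqrt n$, and let $e_j$ be the $j$th coordinate vector. For unit vectors $q_1\perp e_1$ and $q_2$, take
$$
\delta=re_1+t_1q_1,\qquad \beta=t_2q_2,\qquad \Pi=\ell\Big(q_1-\frac{t_1}{r}e_1\Big)q_2',\qquad \alpha=\frac{t_1t_2\ell}{r^2}. \tag{8}
$$
Then $\Pi'\delta=0$ and $\mathrm E[zy]=(\alpha t_1+\ell t_2)q_1$.

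A researcher will find the instrument $z_1$, but may miss the instruments in $q_1$ and the controls in $q_2$. Both $z_1$ and the missed instruments are correlated with the missed controls. The two correlations cancel in the optimal instrument $z'\delta$, so dropping the missed instruments leaves $z_1$ confounded. Indeed $\mathrm E[z_1y]=0$, although $\alpha\ne0$.

The bias is proportional to three small quantities: the missed first stage $t_1$, the missed outcome effect $t_2$, and the correlation $\ell$ that links them. With random sparse $q_1$ and $q_2$, all three are undetectable when $t_1$ is a small multiple of $\sqrt b$ and $t_2=\ell$ is a small multiple of $(a\wedge\sqrt b)^{1/2}$. This produces the error $\min(\Delta\sqrt K,K)/\mu^2$. Low-degree tests miss much larger values of $\ell$, which produces Proposition 4.

## 3. Rate Examples

With strong instruments, $\mu^2\asymp n$, Proposition 2 needs only $(s\wedge k)\log p=o(\sqrt n)$. The larger index may be anything of order $o(n/\log p)$. Proposition 1 shows that the square-root order is necessary even when the controls do not predict $d$.

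For weaker instruments, take $p=n^3$ and $k=n^{0.4}$, and ignore logarithms. The table gives the threshold that $\mu^2$ must exceed for oracle inference. Its last column is what the product bound $\sqrt{ab}$ on the bias of the cross-fitted moment would require.

| $s$ | Sharp threshold | Algorithms 1 and 2 | Product bound |
|---|---|---|---|
| $n^{0.45}$ | $n^{0.4}$ | $n^{0.4}$ | $n^{0.85}$ |
| $n^{0.55}$ | $n^{0.5}$ | $n^{0.8}$ | $n^{0.95}$ |
| $n^{0.8}$ | $n^{0.8}$ | $n^{0.8}$ | never met |
| $n^{0.95}$ | $n^{0.9}$ | $n^{0.9}$ | never met |

The interaction is already present with two instruments. Our proof of the term $\Delta/\mu^2$ involves only $z_1$ and $z_2$, so it applies even if they are known to be the only relevant ones. With $s=n^{0.9}$, uniform consistency over $\mathcal P_0$ then requires $\mu^2\gg n^{0.4}$. With one known instrument, $\mu\to\infty$ suffices. The difference comes entirely from not knowing the relative weight of the two.

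## 4. Conclusion

Under our conditions, selecting both controls and instruments costs nothing to first order when the controls are very sparse and the instruments are well above the detection threshold. In general the cost is $B$. We have not determined the sharp constant in that threshold, or treated approximate sparsity or adaptation to unknown $s$ and $k$.

The closest earlier lower bounds concern exogenous regression. We use the Gaussian mixture method of Ren et al. (2015) and Cai and Guo (2017). The first term of $B$ has the form found by Javanmard and Montanari (2018); see also Bradic, Fan and Zhu (2022). Its persistence in $\mathcal P_0$, the terms involving $\mu$, and the matching estimators appear to be new. Xie and Huang (2026) obtain low-degree bounds for linear functionals with known loadings and connect them to sparse canonical correlation. A hidden sparse correlation drives Proposition 4 as well.

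In $\mathcal P_0$, omitting the controls gives the instruments direct effects orthogonal to the first stage, which resembles the identifying condition of Kolesár et al. (2015). For many instruments and controls without sparsity, see Mikusheva and Sun (2023) and Chen et al. (2025). For higher-order corrections when the inverse Gram matrix can be estimated, see Chetverikov, Sørensen and Tsyvinski (2026).

## Appendix: Proofs

In A.1–A.4 we argue along an arbitrary sequence of laws in the class, which gives uniformity. There $r^2=\mathrm E[v^2]$, so that $C_0b\le r^2\lesssim1$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $\kappa$. Random bounds written with them hold with probability tending to one. Population expectations treat estimated coefficients as fixed. By (i), $\mathrm E[f^2]\asymp\|f\|^2$ for all forms.

### A.1. Preliminaries

The unit ball of $|\cdot|_m$ contains the $m$-sparse unit vectors and lies within twice their convex hull. For the second claim, sort the entries of $f$ by size and cut them into blocks of length $m$. The norms of the blocks sum to at most $\|f\|+\|f\|_1/\sqrt m$.

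**Lemma 1.** *Let $m\in\{1,k,s\}$ and let $A$ be a constant. Let $\mathcal F$ be a union of at most $p^{Am}$ spaces of forms, each of dimension at most $Am$, chosen independently of fold $j$. The following bounds hold, with constants that may depend on $A$.*

*(a) For all $f,g\in\mathcal F$,*
$$|(\mathbb E_j-\mathrm E)[fg]|\lesssim\sqrt m\,\lambda\|f\|\|g\|.$$
*Either form may instead be arbitrary if its norm is replaced by $|\cdot|_m$.*

*(b) Let $\Omega$ consist of at most $p^{Am}$ weight vectors on fold $j$, determined by the other folds and the values of $x$ in fold $j$. For all $\omega\in\Omega$ and $f\in\mathcal F$,*
$$|\mathbb E_j[\omega(f-P_xf)]|\lesssim\sqrt m\,\lambda\|\omega\|_n\|f\|.$$
*The same holds with $w$ in place of $x$.*

*For a single such $f$, $g$ and $\omega$, the factor $\sqrt m\,\lambda$ may be replaced by $O_P(n^{-1/2})$.*

*Proof.* For fixed unit forms, (ii) and Bernstein's inequality give a tail bound $2e^{-cnt^2}$ in (a), for $t\le1$. In (b), the conditional bound in (ii) gives the same tail after division by $\|\omega\|_n$. Take $1/4$-nets of the unit spheres of the spaces and apply a union bound with $t=C\sqrt m\,\lambda\to0$. Linearity extends the result from the nets to the spaces. For the extension in (a), add the $m$-sparse forms to $\mathcal F$ and use the convex hull property. The last claim is Chebyshev's inequality. ∎

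Consider any of the three initial Lasso regressions, with sparsity $m$ and coefficient error $g$. Lemma 1(a) bounds its score by $O(\lambda)$ in sup norm. The Lasso basic inequality (Bickel, Ritov and Tsybakov, 2009) then gives $\|g\|_1\le4\sqrt m\|g\|$ and $\mathbb E_1[g^2]\lesssim\lambda\|g\|_1$. The first inequality and Lemma 1(a) give $\mathbb E_1[g^2]\gtrsim\|g\|^2$. Hence $|g|_m\lesssim\sqrt m\,\lambda$.

Define
$$
g_1=\hat d-P_wd,\qquad g_2=x'(\hat\vartheta-\vartheta_0),\qquad h=\alpha_0g_2-x'(\hat\theta-\theta_0).
$$
We have shown that
$$
|g_1|_k\lesssim\sqrt b,\qquad |g_2|_{s\wedge k}\lesssim\sqrt{a\wedge b},\qquad |h|_s\lesssim\sqrt a. \tag{9}
$$
Moreover $\hat v=v+g_1-g_2$, $\hat\rho^d=v+u-g_2$ and $\hat\rho^y-\alpha_0\hat\rho^d=\varepsilon+h$. For $C_0$ large, $\hat r\asymp r$.

### A.2. The three algorithms

**Lemma 2.** *Let $\mu^2\ge C_0K$. The output $\hat\alpha_j$ of Algorithm $j$ and its denominator $Q$ satisfy $|Q-r^2|\lesssim r\sqrt b$ and*
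$$
Q(\hat\alpha_j-\alpha_0)=\mathbb E_3[v\varepsilon]+O_P\Big(\frac{\sqrt b+r\sqrt a}{\sqrt n}+R_j\Big),
$$
*where $R_1=ra$, $R_2=b+a/\sqrt n$ and, for $k\le s$, $R_3=rb+a\sqrt b$.*

*Proof for Algorithm 1.* Since $\mathrm E[xv]=0$, Lemma 1(a) shows that $v$ satisfies the constraint. Projection on a convex set is nonexpansive, so
$$
\|\omega-v\|_n\le\|\hat v-v\|_n\lesssim\sqrt b .
$$
The vector $\omega-v$ depends on fold 3 only through $w$. Thus $\mathbb E_3[(\omega-v)\varepsilon]=O_P(\sqrt{b/n})$ by Lemma 1(b). The constraint gives $|\mathbb E_3[\omega h]|\lesssim\lambda r\|h\|_1\lesssim ra$. This proves the expansion. Finally,
$$
Q=\mathbb E_3[v^2]+\mathbb E_3[(\omega-v)v]+\mathbb E_3[\omega u]-\mathbb E_3[\omega g_2]=r^2+O(r\sqrt b)
$$
by Lemma 1 and the Cauchy–Schwarz inequality. ∎

*Proof for Algorithm 2.* The first program is feasible, because $\bar\alpha=\alpha_0$ and $x'\phi=h$ give $\bar\varepsilon=\varepsilon$. For the chosen solution put $D=\alpha_0-\bar\alpha$. Then $|D|\le2\kappa$ and
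$$
\bar\varepsilon=\varepsilon+D\rho^d+\bar h,
$$
where $\bar h=h-Dg_2-x'\phi$ is a form in $x$ with $|\bar h|_s\lesssim\sqrt a$. Write
$$
\mathrm E[w\bar\varepsilon]=\mathbb E_1[w\bar\varepsilon]-(\mathbb E_1-\mathrm E)[w(\varepsilon+D\rho^d)]-(\mathbb E_1-\mathrm E)[w\bar h].
$$
The first two terms are $O(\lambda)$ in sup norm. By Lemma 1(a), the third is $O(a)$ in $\|\cdot\|_{(s)}$. Its $s$ largest entries therefore have Euclidean norm $O(a)$, and each other entry is $O(a/\sqrt s)=O(\lambda)$. Thus
$$
\mathrm E[w\bar\varepsilon]=\tau_1+\tau_2,\qquad \|\tau_1\|_\infty\lesssim\lambda,\qquad\|\tau_2\|\lesssim a. \tag{10}
$$
Since $v$ is $3k$-sparse and $\mathrm E[v\bar\varepsilon]=Dr^2$, it follows that
$$
|D|\,r\lesssim\sqrt b+a. \tag{11}
$$

By (10) and Lemma 1(a), the form $w'\mathrm E[ww']^{-1}\tau_2$, evaluated on fold 3, is feasible for $\omega^w$. Hence $\|\omega^w\|_n\lesssim a$. Using the $x$-block of $\tau_2$ gives $\|\omega^x\|_n\lesssim a$ in the same way.

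The constraints also give $\|\mathbb E_3[w\omega^w]-\mathrm E[w\bar\varepsilon]\|_\infty\lesssim\lambda$, and likewise for $x$. Now $d-\hat d=u-g_1$, $\hat\rho^d=\rho^d-g_2$ and $\|g_1\|_1+\|g_2\|_1\lesssim k\lambda$. Apply Lemma 1(b), conditioning on $w$ for $\omega^w$ and on $x$ for $\omega^x$:
$$
\begin{aligned}
\mathbb E_3[\omega^w(d-\hat d)]&=-\mathrm E[g_1\bar\varepsilon]+O_P(b+a/\sqrt n),\\
\mathbb E_3[\omega^x\hat\rho^d]&=-\mathrm E[g_2\bar\varepsilon]+O_P(b+a/\sqrt n).
\end{aligned}
$$
Also
$$
\mathbb E_3[\hat v\bar\varepsilon]=\mathbb E_3[v\varepsilon]+Dr^2+\mathrm E[(g_1-g_2)\bar\varepsilon]+O_P\Big(\frac{\sqrt b+r|D|+r\sqrt a}{\sqrt n}\Big).
$$
The terms in $g_1$ and $g_2$ cancel in the numerator.

For the denominator put $g=g_1-g_2$. Since $\mathrm E[\hat vu]=\mathrm E[vg_2]=0$,
$$
\mathrm E[2\hat v\hat\rho^d-\hat v^2]=r^2-2\mathrm E[gg_2]-\mathrm E[g^2]=r^2+O(b).
$$
The sampling error of $Q$ is both $O_P(r/\sqrt n)$ and $O(r\lambda)$. Subtracting $DQ$ from the numerator and using (11) proves the claim. ∎

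*Proof for Algorithm 3.* By (9), $v\in\mathcal V$. Since $p\ge n$, a volume bound gives $|\mathcal G|\le p^{Ck}$.

Apply Lemma 1(a), with $m=s$, to the $6s$-sparse forms and their projections on $x$. For every $6k$-sparse form $g$ in $w$ with $\|g\|\le2C_1\sqrt b$, and its nearest net point $g^\circ$, we get
$$
\|\mathbb E_1[xg^\circ]-\mathrm E[xg]\|_{(s)}+\|\mathbb E_2[xP_xg]-\mathrm E[xg]\|_{(s)}\lesssim\sqrt{ab}+n^{-1}\lesssim\sqrt{ab}.
$$
Thus $P_xg$ is feasible in (4) for $g^\circ$, and in particular all the weights exist. Since $\omega_{g^\circ}$ is the point of least norm in a convex set containing $P_xg$,
$$
\|\omega_{g^\circ}\|_n^2\le\mathbb E_2[\omega_{g^\circ}P_xg]. \tag{12}
$$
The same deviation bound and (4) give
$$
\|\mathbb E_2[x\omega_{g^\circ}]-\mathrm E[xg]\|_{(s)}\lesssim\sqrt{ab}. \tag{13}
$$

The weights depend on fold 2 only through $x$. Apply Lemma 1(b), with $m=k$, to these weights and all $3k$-sparse forms, which include $v$, $y$ and $d$. It shows that $(v,\rho^y,\rho^d)$ satisfies (5). Together with the Lasso bounds, this makes the third step feasible.

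Now take $g=\tilde v-v$ and $\omega=\omega_{g^\circ}$, which is allowed because the preceding bounds are uniform in $g$. Since $P_xv=0$, we have $P_xg=P_x\tilde v$. By (12), (5) and Lemma 1(b),
$$
\|\omega\|_n^2\le\mathbb E_2[\omega\tilde v]-\mathbb E_2[\omega(\tilde v-P_x\tilde v)]\lesssim r\sqrt b\,\|\omega\|_n .
$$
Therefore $\|\omega\|_n\lesssim r\sqrt b$.

Let $\tilde h=\tilde\rho^y-\alpha_0\tilde\rho^d-\varepsilon$. This is a form in $x$ with $|\tilde h|_s\lesssim\sqrt a$. Both the true and the chosen residuals satisfy (5), so $|\mathbb E_2[\omega\tilde h]|\lesssim\sqrt b\,\|\omega\|_n\lesssim rb$. By (13),
$$
|\mathrm E[\tilde v\tilde h]|=|\mathrm E[g\tilde h]|\lesssim|\mathbb E_2[\omega\tilde h]|+\sqrt{ab}\,|\tilde h|_s\lesssim rb+a\sqrt b .
$$
Fold 3 is independent of $\tilde v$ and $\tilde h$. Hence $\mathbb E_3[g\varepsilon]=O_P(\sqrt{b/n})$ and $(\mathbb E_3-\mathrm E)[\tilde v\tilde h]=O_P(r\sqrt{a/n})$, which proves the expansion. Finally,
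$$
Q=\mathrm E[(v+g)(v+x'(\vartheta_0-\tilde\vartheta))]+O(r\lambda)=r^2+O(r\sqrt b).\qquad∎
$$

### A.3. Proofs of Propositions 1(a), 2 and 4(a)

Choose $C_0$ so large that Lemma 2 gives $Q\ge r^2/2$. We have $\mathbb E_3[v\varepsilon]=O_P(r/\sqrt n)$. Since $r\sqrt n\ge\mu$,
$$
\frac{\sqrt nR_1}{r}=\Delta,\qquad \frac{\sqrt nR_2}{r}\le\frac{K+\Delta}{\mu},\qquad \frac{\sqrt nR_3}{r}\le\frac K{\sqrt n}+\frac{\Delta\sqrt K}{\mu}.
$$
For the chosen algorithm this bound is at most $B$. With the truncation, that proves Proposition 1(a). The minimum of the first two bounds is at most $\Delta/\mu+B_1$, which proves Proposition 4(a).

Under the conditions of Proposition 2, $Q/r^2\to_P1$ and all remainders are $o_P(r/\sqrt n)$. Averaging over the rotations gives
$$
r\sqrt n(\hat\alpha-\alpha_0)=n^{-1/2}\sum_{i=1}^n v_i\varepsilon_i/r+o_P(1).
$$
The summands have variance at least $1/\kappa$ and bounded fourth moments, so Lyapunov's theorem applies.

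Next, by independence of the folds and Markov's inequality, both $(\hat v-v)/r$ and
$$
\hat\rho^y-\hat\alpha\hat\rho^d-\varepsilon=h-(\hat\alpha-\alpha_0)\hat\rho^d
$$
have empirical fourth moment $o_P(1)$ on fold 3. Hölder's inequality and the law of large numbers give $\hat V/V\to_P1$. ∎

### A.4. Proof of Proposition 3

If $s\le k$, keep the original $\hat v$ and apply Proposition 2. Suppose $s>k$. The Lasso errors $g_1,g_2,h$ are now $O(\sqrt a)$ in $|\cdot|_s$. We improve $\hat v$ on fold 1 in two steps.

First we debias the instrument coefficients, following Javanmard and Montanari (2014). For each $l\le p$, let $\omega_l$ have least norm subject to $\|\mathbb E_1[w\omega_l]-e_{p+l}\|_\infty\le C\lambda$. The form $w'\mathrm E[ww']^{-1}e_{p+l}$ is feasible, so $\|\omega_l\|_n\lesssim1$. Add $\mathbb E_1[\omega_l(d-\hat d)]$ to the coefficient of $z_l$ in $\hat d$. The resulting error is
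$$
\mathbb E_1[\omega_lu]+(e_{p+l}-\mathbb E_1[w\omega_l])'g_1=O(\lambda+a)=O(\lambda)
$$
uniformly in $l$, since $a=\Delta/\sqrt n$. Set the entries below $C\lambda$ in magnitude to zero, and call the result $\check\delta$. It is supported within the support of $\delta_0$, so $\|\check\delta-\delta_0\|\lesssim\sqrt b$ and $\|\check\delta\|\asymp r$.

Second, let $\hat\pi$ minimize $\|\pi\|_1$ subject to
$$
\|\mathbb E_1[x(z'\check\delta-x'\pi)]\|_{(s)}\le C(\sqrt b+\|\check\delta\|\sqrt a).
$$
By Lemma 1(a), the $2s$-sparse vector $\pi_0=\vartheta_0-\gamma_0$ is feasible. Hence $f=x'(\hat\pi-\pi_0)$ satisfies $|f|_s\lesssim\|f\|$ and
$$
\|f\|^2\lesssim\mathbb E_1[f^2]\lesssim(\sqrt b+r\sqrt a)\|f\|.
$$
The new form $\hat v=z'\check\delta-x'\hat\pi$ thus has $\|\hat v-v\|\lesssim\sqrt b+r\sqrt a=o(r)$.

Run Algorithm 1 with this $\hat v$ and $\hat r=\|\hat v\|$. As before, $\|\omega-v\|_n=o_P(r)$. The constraint bounds $\mathbb E_3[\omega h]$ and $\mathbb E_3[\omega g_2]$ by $O(ra)=o(r/\sqrt n)$. So $Q/r^2\to_P1$ and $Q(\hat\alpha_1-\alpha_0)=\mathbb E_3[v\varepsilon]+o_P(r/\sqrt n)$. The argument of A.3 completes the proof. ∎

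### A.5. A lemma on Gaussian mixtures

A *random $m$-sparse direction* is $m^{-1/2}$ times the indicator of a uniformly chosen $m$-subset of $\{2,\dots,p\}$. Let $q_1$ and $q_2$ be such directions, possibly dependent, with sparsities $m_1,m_2\le p^{1/(2+\nu)}$. Place them in the $z$- and $x$-blocks of $\xi$ respectively. Let $f_1,f_2$ be fixed vectors orthogonal to all their possible values, and put
$$
H=H_0+H_0',\qquad H_0=f_1q_1'+f_2q_2'+\ell q_1q_2'. \tag{14}
$$
Either direction may be omitted, together with the terms containing it. Assume $\|H\|_{\rm op}\le1/2$. Let $L$ be the likelihood ratio of the mixture of $\mathcal N(0,I+H)^{\otimes n}$ to $\mathcal N(0,I)^{\otimes n}$, and write $\mathrm E_0$ for expectation under the latter.

**Lemma 3.** *Let $c_1=\nu/(10(2+\nu))$, and suppose $\|f_i\|^2\le c_1m_i\lambda^2$ for $i=1,2$.*

*(a) If $\ell^2\le c_1m_2\lambda^2$, then $\mathrm E_0[L^2]\to1$.*

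*(b) If $M\le n/2$ is an integer with $Mn\ell^2\le c_1^2m_1m_2\log^2p$, the projection $L^{\le2M}$ of $L$ on polynomials of degree at most $2M$ satisfies $\mathrm E_0[(L^{\le2M})^2]\to1$.*

*Proof.* Both second moments are at least one, so upper bounds suffice. Let $L_H$ be the likelihood ratio for a given $H$, and let $\tilde H$ be an independent copy of $H$. Gaussian integration gives
$$
\mathrm E_0[L_HL_{\tilde H}]=\det(I-H\tilde H)^{-n/2}.
$$

Write $H=UGU'$, where $G$ is fixed and the columns of $U$ are an orthonormal basis of $\mathrm{span}(f_1,f_2)$ followed by $q_1,q_2$. Let $J_i$ be the overlap of the supports of $q_i$ and $\tilde q_i$. Then $U'\tilde U=\Lambda=\mathrm{diag}(I,J_1/m_1,J_2/m_2)$. The nonzero eigenvalues of $H\tilde H$ are those of $(\Lambda^{1/2}G\Lambda^{1/2})^2$. They lie in $[0,1/4]$, and their sum $T$ satisfies
$$
nT=\frac{2n\|f_1\|^2J_1}{m_1}+\frac{2n\|f_2\|^2J_2}{m_2}+\eta J_1J_2\le2c_1(J_1+J_2)\log p+\eta J_1J_2,
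$$
where $\eta=2n\ell^2/(m_1m_2)$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). With the Cauchy–Schwarz inequality, this gives
$$
\mathrm E\,p^{4c_1(J_1+J_2)}\le\max_i\exp\big(m_i^2p^{8c_1}/(p-1)\big)\to1. \tag{15}
$$

In case (a), $\eta J_1J_2\le2c_1J_2\log p$ because $J_1\le m_1$. Since $\det(I-H\tilde H)^{-n/2}\le e^{nT}$, the claim follows from (15).

For (b), the Ornstein–Uhlenbeck operator with correlation $t$ sends $L_H$ to $L_{t^2H}$, and multiplies its Hermite component of degree $j$ by $t^j$. The inner product of the degree-$j$ components of $L_H$ and $L_{\tilde H}$ is therefore the coefficient of $t^j$ in
$$
\det(I-t^2H\tilde H)^{-n/2}=\exp\Big(\frac n2\sum_{i\ge1}\frac{t^{2i}}{i}\,\mathrm{tr}\big[(H\tilde H)^i\big]\Big).
$$
The traces lie in $[0,T^i]$. So the coefficient of $t^{2i}$ is at most its counterpart in $(1-t^2T)^{-n/2}$, which is at most $(nT)^i/i!$ for $i\le n/2$. Since $i!\le M^i$ for $i\le M$,
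$$
\sum_{i\le M}\frac{(\eta J_1J_2)^i}{i!}\le\sum_{i\ge0}\frac{(\eta M)^iJ_1^iJ_2^i}{(i!)^2}\le\exp\big(\sqrt{\eta M}\,(J_1+J_2)\big).
$$
As $\sqrt{\eta M}\le2c_1\log p$, we obtain $\sum_{i\le M}(nT)^i/i!\le p^{4c_1(J_1+J_2)}$. Apply (15). ∎

### A.6. Proofs of Propositions 1(b), 1(c) and 4(b)

We use the laws (7), with $r=\mu/\sqrt n\le1/10$. Below, $c$ is a small constant depending on $\nu$. For large $n$, every covariance matrix used has eigenvalues in $[1/2,3/2]$, and $|\alpha|\le1$. The laws satisfying (7) and $\Pi'\delta=0$ therefore belong to $\mathcal P_0$.

If two mixtures with fixed values of $\alpha$ are within total variation $1/3$, every estimator errs by at least half the gap, with probability at least $1/3$, under some component. For Proposition 1(b) it thus suffices to produce each of the four terms of $(1+B)/\mu$, capped at one. In that part $r\ge\sqrt b$.

Let $P_*$ be the law with $\delta=re_1$ and with $\alpha$, $\beta$ and $\Pi$ zero.

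*The term $1/\mu$.* Compare $P_*$ with the law that differs only in having $\alpha=c/\mu$. The covariance matrices differ by $O(c/\sqrt n)$ in Frobenius norm. The Kullback–Leibler divergence between the samples is $O(c^2)$, and Pinsker's inequality applies.

*The term $\min(\Delta\sqrt K,K)/\mu^2$.* Use (8) with independent random directions of sparsities $m_1=k-1$ and $m_2=s$. Write $e_y,e_d,e_{z_j}$ for coordinate vectors of $\xi$. The covariance differs from that of $P_*$ by (14), with
$$
f_1=t_1e_d+(\alpha t_1+\ell t_2)e_y,\qquad f_2=t_2e_y-(\ell t_1/r)e_{z_1}. \tag{16}
$$
Whitening under $P_*$ acts only on $(d,z_1)$. It preserves the form (14) and changes $\|f_i\|$ by a bounded factor.

Take $t_1=c\sqrt b$ and $t_2=\ell=c(a\wedge\sqrt b)^{1/2}$. Then $\|f_1\|\lesssim c\sqrt b$ and $\|f_2\|+\ell\lesssim c\sqrt a$. By Lemma 3(a), the mixture is within total variation $o(1)$ of the sampling law under $P_*$. Its structural coefficient is
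$$
\alpha=c^3\sqrt b\,(a\wedge\sqrt b)/r^2=c^3\min(\Delta\sqrt K,K)/\mu^2 .
$$

*The term $\Delta/\mu^2$.* Use (8) with $q_1=e_2$ fixed and $q_2$ a random $s$-sparse direction. Take $t_1=\pm c/\sqrt n$ and $t_2=\ell=c(a\wedge r^2\sqrt n)^{1/2}$. The two mixtures have
$$
\alpha=\pm c^3(1\wedge\Delta/\mu^2),
$$
and they share the same $\mathrm E[zy]$.

For each sign, form a reference law by setting $\mathrm E[xy]$ and $\mathrm E[zx']$ to zero and keeping the other covariances. These references need not belong to the model. The perturbation is $f_2q_2'+q_2f_2'$, with
$$
f_2=t_2e_y+\ell(e_{z_2}-t_1e_{z_1}/r),\qquad\|f_2\|\lesssim c\sqrt a .
$$
Whitening acts only on $(y,d,z_1,z_2)$. By Lemma 3(a), with the first direction omitted, each mixture is within $o(1)$ of its reference. The two references differ only in $\mathrm E[z_2d]=\pm c/\sqrt n$, so the divergence between their samples is $O(c^2)$.

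*The term $(s\wedge k)\log p/(\mu\sqrt n)$.* The reference law has $\delta=re_1$, $\alpha=0$, $\beta=0$ and $\Pi=\Pi_*:=r(I-e_1e_1')$. Let $q$ be a random $m$-sparse direction with $m=(s\wedge k)-1$. With $t=c\sqrt m\,\lambda$, take
$$
\delta=re_1+tq,\qquad\beta=tq,\qquad\Pi=\Pi_*-te_1q',\qquad\alpha=t^2/r .
$$
Then $\Pi'\delta=0$ and $\mathrm E[zy]=(\alpha+r)tq$. The perturbation has the form (14), where $q_1$ and $q_2$ are the copies of $q$ in the two blocks, $\ell=0$, and
$$
f_1=te_d+(\alpha+r)te_y,\qquad f_2=te_y-te_{z_1}.
$$
Whitening acts on $(d,z_1)$, and by one fixed $2\times2$ matrix on every pair $(z_j,x_j)$ with $j\ge2$. It therefore preserves this form, with $\|f_i\|\lesssim t$. Lemma 3(a) applies, and $\alpha=c^2m\log p/(\mu\sqrt n)$ with $m\ge(s\wedge k)/2$. This proves Proposition 1(b).

*Proposition 1(c).* Take $\delta=rq_1$ with $q_1$ a random $k$-sparse direction, $\beta=0$, $\Pi=0$ and $\alpha=\pm1$. Relative to $\mathcal N(0,I)$, the perturbation has $f_1=r(e_d\pm e_y)$ and no other terms. Since $r^2\le cb$, Lemma 3(a) puts both mixtures within $o(1)$ of the same law.

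*Proposition 4(b).* Return to (8) and (16), with $m_1=k-1$ and $m_2=s$. Now take
$$
t_1=c\sqrt b,\qquad t_2=c\sqrt a,\qquad \ell=c\min\big(r\sqrt{a/b},\ \sqrt{b/a}\big)\le c .
$$
Then $\alpha=c^3\min(ra,b)/r^2=c^3B_1/\mu$. We still have $\|f_1\|\lesssim c\sqrt b$ and $\|f_2\|\lesssim c\sqrt a$. For $M=\lfloor\Delta^2\rfloor=o(n)$, the bound $\ell^2\le c^2k/s$ gives
$$
Mn\ell^2\le c^2sk\log^2p\le2c^2m_1m_2\log^2p .
$$
So Lemma 3(b) applies. Whitening preserves polynomial degree. For $\varphi$ of degree at most $\Delta^2$, the Cauchy–Schwarz inequality now yields
$$
|\mathrm E_{\bar P}\varphi-\mathrm E_{P_*}\varphi|\le\big(\mathrm E_0[(L^{\le2M})^2]-1\big)^{1/2}\,\mathrm{sd}_{P_*}(\varphi)=o(1)\,\mathrm{sd}_{P_*}(\varphi).\qquad∎
$$
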